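# Sharp bounds for the $\ell_1$-relaxation of sparse PCA without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis (SPCA) maximizes $x^\top Ax$ over unit vectors with at most $k$ nonzero entries. Replacing the cardinality constraint by $\|x\|_1\le\sqrt k$ gives a dual bound. Dey, Mazumder and Wang proved that, for positive semidefinite $A$, this bound is at most $(1+\sqrt{k/(k+1)})^2$ times the optimum $\lambda^k(A)$. Their proof needs a convex objective, as does the proof of the best published factor, 2. We remove this hypothesis and find optimal constants. For every symmetric $A$, a feasible unit vector exceeds the optimum by at most $\frac{k}{(\sqrt k+1)^2}(\lambda^k(A)-\min_iA_{ii})$. The coefficient is optimal for each $k\ge2$, even for covariance matrices. For matrices with nonnegative diagonal, we determine the exact worst-case ratio for every $k\ge 2$ and every $\ell_1$ budget. Finally, we give nearly matching upper and lower bounds for homogeneous objectives that are convex only in each coordinate separately.

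## 1. Introduction

Given a covariance matrix $A\in\mathbb R^{n\times n}$, principal component analysis finds a unit vector of largest variance $x^\top Ax$. This vector usually involves all the features, which makes it hard to interpret. Allowing only $k$ features leads to the problem

$$\lambda^k(A)\triangleq\max\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}.\tag{SPCA}$$

A standard surrogate, going back to [8], is

$$\mathrm{OPT}_{\ell_1}\triangleq\max\{x^\top Ax:\ \|x\|_2\le1,\ \|x\|_1\le\sqrt k\}.\tag{$\ell_1$-relax}$$

The surrogate is also NP-hard [9]. However, its feasible region is convex, and Dey, Mazumder and Wang [5] use this to compute dual bounds for SPCA by integer programming. Their main theorem, which follows related bounds in [4, 13], states that

$$\mathrm{OPT}_{\ell_1}\le\Big(1+\sqrt{k/(k+1)}\Big)^2\lambda^k(A)$$

for positive semidefinite (PSD) $A$. The comparison of the $k$-support norm with the elastic net by Argyriou, Foygel and Srebro [2] gives the better factor 2.

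Both arguments place the relaxed region inside a multiple of the convex hull of the sparse unit vectors. This approach has two limitations. First, it does not apply to a nonconvex objective. Such objectives arise from thresholded covariance estimates, differences of correlation matrices, adjacency matrices and tensors. Second, it ignores the individual variances $A_{ii}$, which turn out to limit the gap.

For indefinite matrices, the closest result we know is Oliveira's transfer principle [10, Lemma 5.1]. Applied to $\lambda^k(A)I-A$, it shows that every feasible unit vector satisfies

$$x^\top Ax\le\lambda^k(A)+\frac{k}{k-1}\Big(\lambda^k(A)-\min_iA_{ii}\Big).\tag{1}$$

Our goal is to find the optimal bounds of this kind and to extend them beyond quadratic objectives. We use the priority sampling scheme of Duffield, Lund and Thorup [6], with Szegedy's bound on its variance [11]. For $k\ge3$, these tools alone would lower the coefficient in (1) to $(\sqrt k-1)^2/(k-2)$, which is nearly optimal for large $k$. The exact coefficient comes from sampling twice, once for a principal submatrix and once for a Schur complement, and cancelling the error terms.

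## 2. Main results

Throughout, $2\le k\le n$, matrices are real and symmetric, and $\mu(A)\triangleq\min_iA_{ii}$. We write $\mathbf e_i$ for a standard basis vector and $(k)_j=k(k-1)\cdots(k-j+1)$. For a budget $s\ge1$, let

$$S_k\triangleq\{x:\|x\|_2\le1,\ \|x\|_0\le k\},\qquad T(s)\triangleq\{x:\|x\|_2\le1,\ \|x\|_1\le s\}.$$

The feasible region of $\ell_1$-relax is $T(\sqrt k)$. All worst cases below are taken over all dimensions $n$.

Section 2.1 treats arbitrary symmetric matrices. Section 2.2 gives multiplicative bounds for every budget, and Section 2.3 treats objectives of higher degree.

### 2.1 Quality of the $\ell_1$-relaxation for a symmetric matrix

**Theorem 1.** *For every symmetric $A$ and every unit vector $x$ with $\|x\|_1\le\sqrt k$,*

$$x^\top Ax\le\lambda^k(A)+\frac{k}{(\sqrt k+1)^2}\big(\lambda^k(A)-\mu(A)\big).\tag{2}$$

*If $A$ is PSD, the right-hand side is an upper bound on $\mathrm{OPT}_{\ell_1}$. For every $k\ge2$ and $\beta\le1$, matrices with $\lambda^k(A)=1$ and $\mu(A)=\beta$ come arbitrarily close to equality in (2). They can be chosen PSD when $\beta\ge1/k$.*

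Theorem 1 is proved in Section 3. For covariance matrices, it determines how the worst case depends on the smallest variance.

**Corollary 1.** *Let $\beta\in[0,1]$. Over nonzero PSD matrices with $\mu(A)=\beta\lambda^k(A)$,*

$$\sup\frac{\mathrm{OPT}_{\ell_1}}{\lambda^k(A)}=1+\frac{\min\{k-1,\ k(1-\beta)\}}{(\sqrt k+1)^2}.$$

The proof is in Appendix B. The branch $k-1$ needs only the usual convex-hull method. Our contribution is the branch $k(1-\beta)$.

Every correlation matrix lies on that branch, since it has $\mu(A)=1$ and $\lambda^k(A)\le k$. For standardized data with $\lambda^k(A)<k$, the bound (2) is therefore strictly stronger than any factor that depends only on $k$ and is valid for all covariance matrices.

### 2.2 From covariance matrices to matrices with nonnegative diagonal

Letting $\beta\to-\infty$ in Theorem 1 shows that no multiplicative bound holds for all symmetric matrices. A nonnegative diagonal is enough to restore one. Put $s_k\triangleq k-\sqrt{k-1}$ and

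$$C(k,s)\triangleq\begin{cases}1+\dfrac{k(s-1)^2}{(k-1)^2},&1\le s\le s_k,\\[2mm]\dfrac{s^2}{k-1},&s\ge s_k.\end{cases}$$

The two expressions agree at $s_k$, because

$$1+\frac{k(s-1)^2}{(k-1)^2}-\frac{s^2}{k-1}=\frac{(k-s)^2-(k-1)}{(k-1)^2}.\tag{3}$$

In particular, $C(k,s)$ is nondecreasing in $s$.

**Theorem 2.** *If $A$ is symmetric with nonnegative diagonal, then for every $s\ge1$,*

$$\max_{x\in T(s)}x^\top Ax\le C(k,s)\,\lambda^k(A).$$

*The constant is optimal for every $k$ and $s$. In particular, the worst-case value of $\mathrm{OPT}_{\ell_1}/\lambda^k(A)$ on this class is $2$ for $k=2$, is $3/2$ for $k=3$, and is $1+k/(\sqrt k+1)^2$ for $k\ge4$.*

Theorem 2 is proved in Section 4. The table compares bounds on $\mathrm{OPT}_{\ell_1}/\lambda^k(A)$.

| Bound | Hypothesis | $k=4$ | $k=10$ | $k=20$ |
|---|---|---|---|---|
| Dey, Mazumder and Wang [5] | PSD | 3.589 | 3.816 | 3.904 |
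| From [2] | PSD | 2 | 2 | 2 |
| From [10] | nonnegative diagonal | 2.333 | 2.111 | 2.053 |
| Theorem 2 (optimal) | nonnegative diagonal | 1.444 | 1.577 | 1.668 |
| Theorem 1 (optimal) | PSD, $\beta=1/2$ | 1.222 | 1.289 | 1.334 |

### 2.3 Objectives of higher degree

A function is *separately convex* if it is convex in each coordinate when the others are fixed. A quadratic form has this property exactly when its diagonal is nonnegative. Other examples are convex functions, multilinear polynomials, and maxima of such functions. For even $d\le k$, define

$$G(s)\triangleq\sum_{j=0}^{d/2}\binom{d/2}{j}\frac{(ks^2)^j}{(k)_{2j}}.$$

**Theorem 3.** *Let $d$ be even with $2\le d\le k$, and let $s\ge1$. If $f:\mathbb R^n\to\mathbb R$ is continuous, separately convex and positively homogeneous of degree $d$, then*

$$\max_{T(s)}f\le G(s)\max_{S_k}f.$$

*No constant smaller than $G(s-1)$ is valid for all such $f$.*

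The proof is in Section 5. Since $G(s-1)\ge(1-1/s)^dG(s)$, the $d$-th root of the best constant is determined to within a factor $1-1/s$, uniformly in $d$. For the standard budget, $(k)_j\ge(k/e)^j$ gives $G(\sqrt k)\le(1+e^2)^{d/2}$. For fixed $d$, both $G(\sqrt k)$ and $G(\sqrt k-1)$ tend to $2^{d/2}$ as $k\to\infty$.

If $f$ has real degree $d_0\in[1,d]$, applying the theorem to $\max\{f,0\}^{d/d_0}$ gives the factor $G(s)^{d_0/d}$. Some limit on the degree is necessary, because $x_1\cdots x_{k+1}$ vanishes on $S_k$.

## 3. Proof of Theorem 1

Call $M$ *$j$-locally PSD* if $y^\top My\ge0$ whenever $\|y\|_0\le j$. For $j\ge2$, a zero diagonal entry of such a matrix forces its row to vanish. The matrix $\lambda^k(A)I-A$ is $k$-locally PSD, so our task is to bound how negative its quadratic form can be.

For $x\in\mathbb R^n$ and $p\in(0,1]^n$, put

$$D(x,p)\triangleq\sum_ix_i^2\Big(\frac1{p_i}-1\Big),\qquad L(x)\triangleq\|x\|_1-\|x\|_2.$$

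The function $L$ is nonnegative. By the triangle inequality, it is nondecreasing in each $|x_i|$.

We now recall priority sampling. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. For $t\ge0$, set

$$Y_i(t)=\operatorname{sign}(x_i)\max\{|x_i|,t\}\,\mathbf 1\{|x_i|/U_i>t\}.\tag{4}$$

Let $\tau$ be the first time at which $\|Y(t)\|_0\le j$. The *priority sample of size $j$* is $Y=Y(\tau)$. We use two published facts, valid for $j\ge2$.

- **Duffield, Lund and Thorup [6].** We have $\mathbb EY=x$, and the coordinates of $Y$ are uncorrelated.
- **Szegedy [11].** The total variance is at most that of optimal independent (threshold) sampling with one sample fewer. That is, $\sum_i\operatorname{Var}Y_i\le D(x,p)$ for all $p\in(0,1]^n$ with $\sum_ip_i\le j-1$.

**Lemma 1.** *Let $M$ be $j$-locally PSD with $j\ge2$. If $p\in(0,1]^n$ and $\sum_ip_i\le j-1$, then*

$$-x^\top Mx\le\sum_iM_{ii}\,x_i^2\Big(\frac1{p_i}-1\Big).$$

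*Proof.* Delete the zero rows and columns, and rescale the coordinates so that $M_{ii}=1$. The priority sample $Y$ of size $j$ is $j$-sparse, so

$$0\le\mathbb E\,Y^\top MY=x^\top Mx+\sum_i\operatorname{Var}Y_i\le x^\top Mx+D(x,p).\qquad\square$$

The next lemma improves this estimate when one coordinate is large.

**Lemma 2.** *Let $k\ge3$, let $M$ be $k$-locally PSD with all $M_{ii}\le1$, and write $x=(x_1,v)$. Suppose that $p\in(0,1)^{n-1}$ and $q\in(0,1]^{n-1}$ satisfy $\sum p_i\le k-2$ and $\sum q_i\le k-1$. Put $W=\sum p_i/(1-p_i)$. Then*

$$-x^\top Mx\le\frac{W\,D(v,p)+D(v,q)}{W+1}.$$

*Proof.* Write $M=\begin{pmatrix}M_{11}&b^\top\\ b&M'\end{pmatrix}$. Put $c=b/\sqrt{M_{11}}$, with $c=0$ if $M_{11}=0$, and let $N=M'-cc^\top$. For all $a$ and $y$,

$$(a,y)^\top M(a,y)=\big(a\sqrt{M_{11}}+c^\top y\big)^2+y^\top Ny.$$

Thus $x^\top Mx\ge v^\top Nv$. Choosing $a$ so that the square vanishes shows that $N$ is $(k-1)$-locally PSD.

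Since $N_{ii}\le1-c_i^2$, Lemma 1 for $N$ and the Cauchy–Schwarz inequality give

$$-v^\top Nv\le D(v,p)-\sum_ic_i^2v_i^2\,\frac{1-p_i}{p_i}\le D(v,p)-\frac{(c^\top v)^2}{W}.$$

Lemma 1 for the $k$-locally PSD matrix $M'$ gives

$$-v^\top Nv=-v^\top M'v+(c^\top v)^2\le D(v,q)+(c^\top v)^2.$$

Multiply the first estimate by $W$ and add the second. $\square$

We also need a scalar inequality.

**Lemma 3.** *For $m\ge2$ and $0<p<1$, let $\gamma(p)=\min\{1,(m-1)(1-p)/p\}$. Then*

$$m(1-p)\big[\gamma(p)+(m-1)p^2\big]+p^2+(m-1)p^4\ge m-1.$$

*Proof.* Put $u=m(1-p)$. There are two cases.

1. Suppose $u\ge1$, so that $\gamma(p)=1$. After dropping $(m-1)p^4$, the left side minus the right side equals
$$1-up+(u-1)(m-1)p^2.$$
If $(m-1)p\ge1$, this is at least $1-p>0$. Otherwise $mp<1+p$, so $up<1-p^2$ and the expression is again positive.

2. Suppose $u<1$. Then $\gamma(p)\ge(m-1)(1-p)$. Also $u+p^2\ge2(1-p)+p^2\ge1$. The left side equals $u\gamma(p)+(m-1)p^2(u+p^2)+p^2$, so it is at least
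$$m(m-1)(1-p)^2+mp^2=m-1+(u-1)^2.\qquad\square$$

The following proposition is the main step.

**Proposition 1.** *Let $M$ be $k$-locally PSD with all $M_{ii}\le1$.*

*(a) If $\|x\|_1\ge(k-1)\|x\|_\infty$, then $-x^\top Mx\le\dfrac{\|x\|_1^2}{k-1}-\|x\|_2^2$.*

*(b) If $\|x\|_1<(k-1)\|x\|_\infty$, then $-x^\top Mx\le\dfrac{k}{(k-1)^2}L(x)^2$.*

*(c) Every unit vector $x$ satisfies $-x^\top Mx\le C(k,\|x\|_1)-1$.*

*Proof.* Let $x\ne0$ and put $m=k-1$. By deleting zero coordinates, changing signs and permuting, we may assume that $x>0$ and $x_1=\|x\|_\infty$.

**(a)** Apply Lemma 1 with $p_i=mx_i/\|x\|_1$.

**(b)** The hypothesis forces $m\ge2$. We may assume $n>k$, since otherwise $x^\top Mx\ge0$. Scale $x$ so that $\sum_i\min\{1,x_i\}=m$. Then $x_1\ge1$, because $x_1<1$ would give $\|x\|_1=m>mx_1$.

For $i\ge2$, let $p_i=\min\{1,x_i\}$. In the rest of part (b), all sums run over $i\ge2$, so $\sum p_i=m-1$. Define

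$$R=\sum p_i^2,\qquad r=\sqrt{1+R},\qquad V=\sum p_i(1-p_i)=m-1-R,\qquad K=m(m+1)(r-1)^2.$$

Monotonicity gives $L(x)\ge L((1,p))=m-r\ge0$. Direct expansion gives $(m-r)^2=(m-1)V+m(r-1)^2$. It therefore suffices to prove

$$-x^\top Mx\le\frac{m+1}{m^2}(m-r)^2=V-\frac{V-K}{m^2}.\tag{5}$$

We will use $m(m+1)\ge6(m-1)$, which holds because $(m-2)(m-3)\ge0$ for integers $m$.

*Case $R\ge1$.* Here $(r-1)^2\ge(\sqrt2-1)^2>1/6$, so $K\ge m-1\ge V$. Lemma 1 with probabilities $(1,p)$ gives $-x^\top Mx\le V$, and (5) follows.

*Case $R<1$.* Now $x_i=p_i<1$ for all $i\ge2$. Moreover, $(r-1)^2=R^2/(r+1)^2\ge R^2/6$, so

$$K\ge(m-1)R^2\ge(m-1)\sum p_i^4.\tag{6}$$

Apply Lemma 2 with $v=p$ and $q_i=\min\{1,mp_i/(m-1)\}$. Then $D(v,p)=V$, $D(v,q)=V-\Gamma$ and $W+1=m+Z$, where

$$\Gamma=\sum\min\Big\{p_i(1-p_i),\frac{p_i}m\Big\},\qquad Z=\sum\frac{p_i^2}{1-p_i}.$$

The lemma gives $-x^\top Mx\le V-\Gamma/(m+Z)$. Hence (5) follows once we show

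$$m^2\Gamma-mV+mK\ge(V-K)Z.\tag{7}$$

By (6), we have $V-K\le m-1-p_i^2-(m-1)p_i^4$ for each $i$. Multiplying the inequality of Lemma 3 by $p_i^2/(1-p_i)$ therefore gives

$$mp_i^2\gamma(p_i)+m(m-1)p_i^4\ge(V-K)\frac{p_i^2}{1-p_i}.$$

Sum over $i$. The first terms add up to

$$m\sum\min\{p_i^2,\ (m-1)p_i(1-p_i)\}=m^2\Gamma-mV.$$

By (6), the second terms add up to at most $mK$. This proves (7).

**(c)** Put $t=\|x\|_1$. If $t\le s_k$, then (3) shows that the bound in (b) is at least the bound in (a), so it holds in both cases. If $t>s_k$, the claimed bound is the one in (a), and only case (b) needs attention. In that case $t<k-1$, so $0<k-t<\sqrt{k-1}$. By (3), the bound in (b) is then the smaller one. $\square$

*Proof of Theorem 1.* Let $\Delta=\lambda^k(A)-\mu(A)\ge0$. The matrix $\lambda^k(A)I-A$ is $k$-locally PSD, and its diagonal entries are at most $\Delta$. If $\Delta=0$, it vanishes. Otherwise we divide it by $\Delta$ and apply Proposition 1(c). In both cases,

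$$x^\top Ax\le\lambda^k(A)+\big(C(k,\|x\|_1)-1\big)\Delta\qquad\text{for all unit vectors }x.\tag{8}$$

For $k\ge4$ we have $\sqrt k+\sqrt{k-1}\le k$, that is, $\sqrt k\le s_k$. Hence $C(k,\sqrt k)-1=k/(\sqrt k+1)^2$, and (2) follows. The cases $k=2,3$ are settled in Appendix A.

If $A$ is PSD, then $\mathrm{OPT}_{\ell_1}$ is attained at an extreme point of $T(\sqrt k)$. An extreme point of norm less than 1 would be a vertex of the $\ell_1$-ball, but those vertices have norm $\sqrt k>1$. So (2) bounds $\mathrm{OPT}_{\ell_1}$.

For tightness, we rescale the matrix $kI-\mathbf 1\mathbf 1^\top$, a standard example of a locally PSD matrix [3]. Given $1<s\le k$, put $\omega=(s-1)/(k-1)\in(0,1]$, $w=(\omega,1,\dots,1)$ and

$$B=(k-1)I-k\operatorname{diag}(w_1^2,\dots,w_n^2)+ww^\top.\tag{9}$$

For $k$-sparse $y$, Cauchy–Schwarz gives $(w^\top y)^2\le k\sum w_i^2y_i^2$. Equality holds when $y_i=1/w_i$ on a support of size $k$. Thus $\lambda^k(B)=k-1$. Also $B_{ii}=(k-1)(1-w_i^2)$, so $\mu(B)=0$.

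For large $n$, the unit vector

$$x^{(n)}=\Big(\sqrt{1-\tfrac{(s-1)^2}{n-1}},\ \tfrac{s-1}{n-1},\dots,\tfrac{s-1}{n-1}\Big)\tag{10}$$

lies in $T(s)$. As $n\to\infty$,

$$(x^{(n)})^\top Bx^{(n)}\to k-1-k\omega^2+(\omega+s-1)^2=(k-1)(1+k\omega^2).\tag{11}$$

Now take $s=\sqrt k$, so that $\omega=1/(\sqrt k+1)$, and let $A=\beta I+\frac{1-\beta}{k-1}B$. Then $\lambda^k(A)=1$ and $\mu(A)=\beta$. By (11), the objective value of $x^{(n)}$ tends to $1+(1-\beta)k\omega^2$, which is the right-hand side of (2). Finally,

$$B+I=ww^\top+k(1-\omega^2)\mathbf e_1\mathbf e_1^\top\succeq0.$$

Hence $A$ is PSD whenever $\beta\ge(1-\beta)/(k-1)$, that is, whenever $\beta\ge1/k$. $\square$

## 4. Proof of Theorem 2

An indefinite form may attain its maximum over $T(s)$ at a vector of norm less than 1. To handle such vectors, we first check that $C(k,t)/t^2$ is nonincreasing in $t$. It is constant for $t\ge s_k$. For $t\le s_k$, it equals

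$$u^2+\frac{k}{(k-1)^2}(1-u)^2,\qquad\text{where } u=\frac1t\ge\frac1{k-1}.$$

The derivative in $u$ is at least $\frac2{k-1}\big(1-\frac{k(k-2)}{(k-1)^2}\big)>0$, as required.

Let $x\in T(s)$ be nonzero and put $t=\|x\|_1/\|x\|_2$. Since $\mu(A)\ge0$, applying (8) to $x/\|x\|_2$ gives

$$x^\top Ax\le\|x\|_2^2\,C(k,t)\,\lambda^k(A).$$

If $t\le s$, then $\|x\|_2^2\,C(k,t)\le C(k,s)$. If $t>s$, then

$$\|x\|_2^2\,C(k,t)=\|x\|_1^2\,\frac{C(k,t)}{t^2}\le s^2\,\frac{C(k,s)}{s^2}=C(k,s).$$

This proves the upper bound. Three examples show that it is optimal.

1. For $s=1$, take $A=I$.
2. For $1<s\le s_k$, take the matrix $B$ from (9). By (11), the ratio approaches $1+k\omega^2=C(k,s)$.
3. For $s\ge s_k$, take $A=\mathbf 1\mathbf 1^\top-I$, which has $\lambda^k(A)=k-1$. The vector $(s/n)\mathbf 1$ lies in $T(s)$ for $n\ge s^2$, and its objective value $s^2(1-1/n)$ tends to $s^2$.

The values stated for $s=\sqrt k$ follow because $\sqrt k\le s_k$ exactly when $k\ge4$. $\square$

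## 5. Proof of Theorem 3

Priority sampling estimates products of at most $k$ distinct coordinates without bias [6]; see also [12] on adaptively chosen thresholds. We need the corresponding inequality for separately convex functions.

**Lemma 4.** *Let $g$ be continuous and separately convex, with $|g(y)|\le c(1+\|y\|_2)^k$ for some constant $c$. If $Y$ is the priority sample of $x$ of size $k$, then $g(x)\le\mathbb E\,g(Y)$.*

*Proof.* Consider the right-continuous process (4) with its natural filtration. It starts at $Y(0)=x$, and a coordinate that is zero stays zero. Given that $Y_i(t)\ne0$, the probability that $Y_i(t')\neq0$ at a time $t'>t$ is

$$\frac{\max\{|x_i|,t\}}{\max\{|x_i|,t'\}}.$$

Hence, conditionally on the past up to time $t$, the variables $Y_i(t')$ are independent with means $Y_i(t)$. Applying Jensen's inequality to one coordinate at a time shows that $g(Y(t))$ is a submartingale.

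Since $\tau$ is a stopping time, optional stopping gives $g(x)\le\mathbb E\,g(Y(\min\{\tau,t\}))$ for every $t$. The integrand is bounded in absolute value by $c(1+\|x\|_2+\sqrt n\,\tau)^k$.

The event $\tau>t$ requires $k+1$ coordinates to be nonzero at time $t$. A union bound gives $\mathbb P(\tau>t)\le(\|x\|_1/t)^{k+1}$, so $\mathbb E\tau^k<\infty$. Let $t\to\infty$ and use dominated convergence. $\square$

*Proof of Theorem 3.* Let $x\in T(s)$. Changing signs of coordinates preserves the hypotheses, so we may assume $x\ge0$. Let $Y$ be the priority sample of size $k$, and let $\sigma_j$ denote the $j$-th elementary symmetric polynomial.

When $\tau>0$, the vector $Y$ almost surely has exactly $k$ nonzero entries, each at least $\tau$. For $1\le j\le k$, Lemma 4 applies to the multilinear function $-\sigma_j$ and gives

$$\binom kj\mathbb E\tau^j\le\mathbb E\,\sigma_j(Y)\le\sigma_j(x)\le\frac{s^j}{j!}.$$

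Thus $\mathbb E\tau^j\le s^j/(k)_j$. By (4), we also have $\|Y\|_2^2\le1+k\tau^2$.

Put $F=\max_{S_k}f$, which is nonnegative since $f(0)=0$. Lemma 4, homogeneity and the binomial theorem give

$$f(x)\le\mathbb Ef(Y)\le F\,\mathbb E\|Y\|_2^d\le F\,\mathbb E(1+k\tau^2)^{d/2}\le F\,G(s).$$

For the lower bound, write $x=(x_1,v)$, let $|v|$ be the vector of absolute values, and take

$$f(x)=\sum_{j=0}^{d/2}\binom{d/2}{j}x_1^{d-2j}\,\frac{k^j}{\binom k{2j}}\,\sigma_{2j}(|v|).$$

As a function of $x_1$, this is a nonnegative combination of even powers. As a function of $v_i$, it has the form $a+b|v_i|$ with $b\ge0$. So $f$ satisfies the hypotheses.

If $v$ is $k$-sparse, the inequalities of Maclaurin and Cauchy–Schwarz give

$$\sigma_{2j}(|v|)\le\binom k{2j}\Big(\frac{\|v\|_1}{k}\Big)^{2j}\le\binom k{2j}\frac{\|v\|_2^{2j}}{k^j}.$$

Therefore $f(x)\le\|x\|_2^d$ on $S_k$, and $\max_{S_k}f=f(\mathbf e_1)=1$. Along the vectors (10), $\sigma_{2j}(|v|)\to(s-1)^{2j}/(2j)!$. Hence $f(x^{(n)})\to G(s-1)$. $\square$

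## Appendix A. Theorem 1 for $k=2$ and $k=3$

We use one more estimate. Its proof is pipage rounding [1], and essentially the same argument appears in the proof of [7, Theorem 1].

**Lemma 5.** *Let $M$ be $k$-locally PSD, and suppose that its $2\times2$ principal submatrices have eigenvalues at most $\Lambda$. If $\pi\in(0,1]^n$ and $\sum_i\pi_i=k$, then $-x^\top Mx\le\Lambda D(x,\pi)$. Moreover,*

$$-x^\top Mx\le\frac{\Lambda}{k-1}L(x)^2.\tag{12}$$

*Proof.* Put $w_i=x_i/\pi_i$. For $z\in[0,1]^n$, define

$$H(z)=\sum_{i,j}M_{ij}w_iw_jz_iz_j+\Lambda\sum_iw_i^2z_i(1-z_i).$$

By the hypothesis on $\Lambda$, the function $H$ is concave along every direction $\mathbf e_i-\mathbf e_j$. A nonintegral $z$ with coordinate sum $k$ has two fractional coordinates. We can make one of them integral without changing their sum or increasing $H$. Starting from $\pi$, we reach a 0/1 vector with $k$ ones, where $H\ge0$. Hence $x^\top Mx+\Lambda D(x,\pi)=H(\pi)\ge0$.

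For (12), we may assume $x>0$ and $n>k$. Scale $x$ so that the numbers $\pi_i=\min\{1,x_i\}$ sum to $k$, and let $r=\|\pi\|_2$. Then $D(x,\pi)=k-r^2$, and

$$L(x)^2\ge(k-r)^2=(k-1)D(x,\pi)+k(r-1)^2.\qquad\square$$

Now let $M$ be $k$-locally PSD with all $M_{ii}\le1$, and let $x$ be a unit vector with $\|x\|_1\le\sqrt k$. As in Section 3, it suffices to show that $-x^\top Mx\le k/(\sqrt k+1)^2$. Each $2\times2$ principal submatrix is PSD with trace at most 2, so Lemma 5 applies with $\Lambda=2$.

For $k=2$, inequality (12) gives the bound $2(\sqrt2-1)^2=2/(\sqrt2+1)^2$.

For $k=3$, we may assume $x_1\ge\dots\ge x_n>0$ and $n>3$. If $\|x\|_1<2x_1$, Proposition 1(b) gives the claim. Otherwise $x_1\le\sqrt3/2$. Also $x_1\ge1/\sqrt3$, because $1\le x_1\|x\|_1$. Since $2/5<3/(\sqrt3+1)^2$, it is enough to find $\pi$ with $D(x,\pi)\le1/5$. Put $t=\sum_{i\ge3}x_i$.

1. If $x_2\le t$, take $\pi_1=1$ and $\pi_i=2x_i/(x_2+t)$ for $i\ge2$. Then
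$$D(x,\pi)\le x_1^2+\tfrac12(\sqrt3-x_1)^2-1=\tfrac32\big(x_1-1/\sqrt3\big)^2\le\tfrac18.$$

2. If $x_2>t$, then $t<1/\sqrt3$. Take $\pi_1=\pi_2=1$ and $\pi_i=x_i/t$ for $i\ge3$. Then
$$D(x,\pi)=x_1^2+x_2^2+t^2-1\le t^2,$$
which suffices when $t^2\le1/5$. Suppose $t^2>1/5$. Since $x_1,x_2\ge t$, we have $x_1^2+x_2^2\le(x_1+x_2-t)^2+t^2$. Therefore
$$D(x,\pi)\le(\sqrt3-2t)^2+2t^2-1=2(1-\sqrt3\,t)^2\le2\big(1-\sqrt{3/5}\big)^2<\tfrac15.\qquad\square$$

## Appendix B. Proof of Corollary 1

Normalize so that $\lambda^k(A)=1$. Theorem 1 gives the upper bound $1+k(1-\beta)/(\sqrt k+1)^2$.

Since $A$ is PSD, Lemma 5 applies to $I-A$ with $\Lambda=1$, and $\mathrm{OPT}_{\ell_1}$ is attained at a unit vector. So (12) gives the second upper bound,

$$\mathrm{OPT}_{\ell_1}\le1+\frac{(\sqrt k-1)^2}{k-1}=1+\frac{k-1}{(\sqrt k+1)^2}.$$

For $\beta\ge1/k$, the examples of Theorem 1 match the first bound. For $\beta<1/k$, take the examples for $\beta=1/k$ and append a $1\times1$ diagonal block with entry $\beta$. The resulting matrices are PSD, have $\lambda^k(A)=1$ and $\mu(A)=\beta$, and match the second bound. $\square$
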